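# Any Nontrivial Approximation of Generalized Low-rank Regularization Needs the Parallel Depth of the SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized low-rank regularization (LRR) penalizes a matrix by a sum of concave functions of its singular values. To avoid the singular value decomposition (SVD), recent methods approximate it with matrix products, random probes and truncated series. This paper bounds what any such method can gain.

We prove that every test distinguishing two spectra with the same first $m$ even Schatten norms becomes, between two affine layers, an algorithm for multiplying $m$ orthogonal matrices. For every concave penalty, this yields an all-or-nothing law. Improving on the Frobenius-norm estimate by a factor $n^{\epsilon}$ already requires the parallel depth of an accurate SVD of polynomially related size. For the nuclear norm, factor $\sqrt n$ has constant depth, while factor $n^{1/2-\epsilon}$ is equivalent to the SVD. For smooth rotation-invariant networks, constant depth is excluded unconditionally. Finally, for penalties with finite slope, the running time of a nearly unbiased gradient estimator times its relative variance is at least the cost of exact matrix multiplication, up to a factor $n^{o(1)}$.

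## 1 Introduction

Low-rank priors are usually imposed by adding a term

$$R(S)=\sum_i h(\sigma_i(S))$$

to a loss. Common choices are the nuclear norm, the Schatten-$p$ penalty, the $\gamma$-nuclear norm [Kang et al., 2015] and the Laplace penalty [Trzasko and Manduca, 2009]. Evaluating them directly takes an SVD, which is inconvenient on parallel hardware.

Li et al. [2025] proposed a general replacement. They expand $R$ in Schatten norms and estimate each term with Gaussian probes and Newton–Schulz iterations. The result is differentiable and consists of matrix products. However, the iterations are still sequential, and the probes add variance.

One may hope for much more, because a regularizer need not be accurate. A constant-factor estimate might come from a few wide layers, perhaps with learned weights and nonlinearities unrelated to any series. Polynomial approximation theory cannot exclude this, since it constrains only methods that compute polynomials. In sequential time the hope is even justified: the nuclear norm has a multiplicative approximation in nearly linear time [Dereziński and Sidford, 2025].

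We show that the hope fails for the parallel depth of the value and for the running time of the gradient. The main idea is that a move between two spectra with equal moments can be realized by flipping one sign on a long cycle. An algorithm that notices the flip must carry information around the cycle, and can therefore multiply matrices placed on its edges. Our contributions are the following.

1. We prove an exact identity that turns any test separating moment-matched spectra into an estimator of long matrix products (Theorem 1).
2. We show that beating the best $m$-term expansion, even in the leading constant of its error, requires the ability to multiply $m$ matrices (Theorem 2).
3. We find the approximation factor at which generalized LRR becomes equivalent to the SVD in parallel depth (Theorem 3). For smooth invariant networks we obtain an unconditional lower bound (Theorem 4).
4. We prove a lower bound on running time times variance for gradient estimators (Theorem 5).

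## 2 Related Work

### 2.1 Complexity of Spectral Sums

Musco et al. [2018] gave fast algorithms for spectral sums and reduced triangle detection to estimating them with relative error $1/\mathrm{poly}(n)$. Lower bounds at constant accuracy are known when access to the matrix is restricted, for example to matrix–vector products [Dereziński et al., 2026] or linear sketches [Yang, 2026]. Here the algorithm sees the whole matrix.

Several linear-algebra problems at inverse-polynomial accuracy are complete for quantum logarithmic space [Ta-Shma, 2013; Fefferman and Lin, 2018]. Andrews and Forbes [2022] proved constant-depth lower bounds for polynomials that vanish exactly on low-rank matrices. Neither line of work covers a coarse multiplicative estimate of the nuclear norm.

### 2.2 Encoding Computation in a Spectrum

Placing matrices on the edges of a graph is the Feynman–Kitaev clock construction [Kitaev et al., 2002]. Montanaro and Shao [2024] combined it with polynomial approximation to prove hardness of entries of matrix functions. The closest construction is that of Ji et al. [2026]. They use periodic Jacobi matrices to prove hardness of additive trace estimation for succinctly given Hamiltonians, under a condition on the function.

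We also use several classical ideas:

- the inverse eigenvalue problem for cycles [Ferguson, 1980; Boley and Golub, 1984];
- the duality between moment matching and polynomial approximation, as in Cai and Low [2011];
- randomization over a group, as in Kilian [1988].

Connectedness of sets of ordered spectra with fixed moments is known [Kostov, 1989]. The new steps here are a short chain of cycle moves between arbitrary matched spectra, and an identity that extracts a product from an arbitrary test. Together they allow polynomially large gaps.

## 3 Methodology

### 3.1 Notations and Problem Statement

**Notations.** Matrices are real. We write $\|S\|$, $\|S\|_F$ and $\|S\|_*$ for the spectral, Frobenius and nuclear norms. For a square matrix $B$, let

$$K(B)=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.$$

Two lists $\lambda,\lambda'\in[0,1]^N$ are **$m$-matched** if $\sum_i\lambda_i^{2k}=\sum_i\lambda_i'^{2k}$ for $1\le k\le m$, where $m\ge1$. Given $d\ge1$ and $n\ge4dN$, let $M_\lambda$ be the $n\times n$ diagonal matrix containing $2d$ copies of each $\lambda_i$ and $2d$ copies of each $-\lambda_i$, padded with zeros.

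**Penalties.** The function $h$ is continuous, concave and nondecreasing on $[0,\infty)$, with $h(0)=0$. Except in Theorem 5, we normalize $h(1)=1$ and allow $h$ to depend on $n$. We assume that

$$h(\xi)\le n^{-2}\quad\text{for some }\xi\ge n^{-O(1)}.$$

Concavity then gives $\xi\le n^{-2}$. The assumption holds for every fixed Schatten exponent $0<p\le1$. It also holds for the other penalties named above when their scale parameter is at least $n^{-O(1)}$.

**Parallel model.** A *circuit* is a nonuniform threshold circuit of size $n^{O(1)}$. It may use random bits and must succeed with probability $2/3$. Input entries lie on a dyadic grid whose spacing is inverse-polynomial and at most $\xi/n$.

Sums, matrix products and medians have constant depth in this model [Hesse et al., 2002]. So does any function of an $O(\log n)$-bit number, by table lookup. A pipeline of $k$ such GPU operations therefore has depth $O(k)$.

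**Problem statement.** An estimate $\widehat R$ has *factor* $\alpha$ if $R\le\widehat R\le\alpha R$. We compare estimation of $R$ with two tasks. Each must be solvable for every fixed $C$.

- **PROD$(m,d)$.** Given orthogonal $V_1,\dots,V_m\in\mathbb R^{d\times d}$, output $V_1\cdots V_m$ with entrywise error $n^{-C}$. The inputs are given to $O(\log n)$ bits, with a sufficiently large constant.
- **SVD.** Given an $s\times s$ matrix $S=U\Sigma V^\top$ with $\|S\|\le1$, output its singular values and $Ug(\Sigma)V^\top$ with error $s^{-C}$. Here $g$ is any prescribed $s^C$-Lipschitz function with $g(0)=0$.

The second task includes singular value thresholding. It also includes the polar factor and pseudo-inverse when the nonzero singular values are at least inverse-polynomial.

### 3.2 Parallel Depth of Low-rank Regularization

#### Moves and cycles

A **$T$-move** changes $T$ entries of a real list. If these entries are the roots of a monic polynomial $P$, it replaces them by the roots of $P-c$, where $c\ne0$ and the new roots are real. The following two facts are the basis of the reduction. All proofs are in the Appendix.

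**Proposition 1 (Short chains).** *Suppose $x,y\in[-1,1]^L$ have equal power sums of degrees $1,\dots,T-1$. Then at most $L$ $T$-moves, all within $[-1,1]$, turn $x$ into a rearrangement of $y$.*

**Proposition 2 (Cycle realization; cf. Ferguson [1980], Boley and Golub [1984]).** *Let $P$ be monic of degree $T\ge3$, and suppose $P$ and $P-c$ are real-rooted, with $c\ne0$. There is a symmetric matrix, supported on the diagonal and the edges of a $T$-cycle, with characteristic polynomial $P$. Negating one edge changes that polynomial to $P-c$.*

#### Products from spectral tests

Call a function $\Phi$ *invariant* if $\Phi(QSQ^\top)=\Phi(S)$ for all orthogonal $Q$. Every function of the singular values is invariant.

**Proposition 3 (Gradient identity).** *Let $\lambda,\lambda'$ be $m$-matched. Let $\Phi$ be invariant and continuously differentiable near the sphere $\|S\|_F=\|M_\lambda\|_F$, with $\Delta=|\Phi(M_\lambda)-\Phi(M_{\lambda'})|>0$. Then there are an affine map $H$, a linear map $\dot H$ with $\|\dot H(B)\|_F\le2\|B\|_F$, and a number $c$ with $|c|\ge2\Delta/(\pi n)$, such that*

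$$\big\langle\nabla\Phi(H(V_1,\dots,V_m)),\dot H(B)\big\rangle=c\operatorname{tr}(V_1\cdots V_mB)\tag{1}$$

*for all orthogonal $V_i\in\mathbb R^{d\times d}$ and all $B\in\mathbb R^{d\times d}$. The matrix $H(V_1,\dots,V_m)$ lies on that sphere.*

An arbitrary algorithm is neither invariant nor differentiable, but averaging supplies both properties. Let $Q$ be Haar orthogonal, and let $Z$ be an independent matrix of independent standard Gaussians.

**Theorem 1.** *Let $\lambda,\lambda'$ be $m$-matched and let $\tau>0$. Let $f:\mathbb R^{n\times n}\to[0,1]$ be any measurable function with*

$$\Delta=\big|\mathbb Ef(QM_\lambda Q^\top+\tau Z)-\mathbb Ef(QM_{\lambda'}Q^\top+\tau Z)\big|>0.$$

*There is a random pair $(\mathcal A,Y)$, where $\mathcal A$ is an affine map and $Y$ is a $d\times d$ matrix with $\mathbb EY_{ij}^2\le(\pi n/(\tau\Delta))^2$, such that*

$$V_1\cdots V_m=\mathbb E\big[f(\mathcal A(V_1,\dots,V_m))\,Y\big]\tag{2}$$

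*for all orthogonal $V_1,\dots,V_m\in\mathbb R^{d\times d}$.*

*Suppose further that $\tau,\Delta\ge n^{-O(1)}$, and that $f$ is the acceptance probability of a depth-$D$ circuit applied after clipping entries to $[-2,2]$ and rounding. Then PROD$(m,d)$ has depth $D+O(1)$.*

**Remarks:** 1) Nothing is assumed about how the test works. 2) Inverse-polynomial advantage on random inputs suffices, while the product is computed on all inputs. 3) All calls to the test run in parallel.

#### Optimality of polynomial expansion

Define

$$\mathcal E_m=\min_{\deg q\le m}\ \max_{0\le\sigma\le1}|h(\sigma)-q(\sigma^2)|.$$

For the minimizing $q$, the expansion $\operatorname{tr}q(SS^\top)$ uses $m$ even Schatten norms. Its error is at most $n\mathcal E_m$ whenever $\|S\|\le1$.

**Theorem 2.** *Suppose a depth-$D$ circuit estimates $R(S)$, for all $n\times n$ inputs with $\|S\|\le1$, with additive error at most*

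$$n\mathcal E_m-22dm^3.$$

*Then PROD$(m,d)$ has depth $D+O(1)$.*

#### The all-or-nothing threshold

Subadditivity and Jensen's inequality give

$$h(\|S\|_F)\le R(S)\le n\,h(\|S\|_F/\sqrt n).$$

Consider the *shell* $\frac12\le\|S\|_F\le1$. Other scales are covered by rescaling $h$. On the shell, a constant guess has factor $2\Gamma$, where

$$\Gamma=n\,h(n^{-1/2})\in[\sqrt n,n].$$

**Theorem 3.**

*(a) Let $n\ge16dm$. If a depth-$D$ circuit has factor $\alpha<\Gamma/(40dm^{5/2})$ on the shell, then PROD$(m,d)$ has depth $D+O(1)$.*

*(b) Fix $0<\epsilon<1/2$. Suppose factor $\Gamma n^{-\epsilon}$ is achieved on the shell in depth $D(n)$ for all large $n$. Then the SVD of $s\times s$ matrices has depth $D(n)+O(1)$ for some $n=s^{O(1)}$.*

*(c) Conversely, depth $D$ for the $n\times n$ SVD gives factor $1+O(1/n)$ on the shell in depth $D+O(1)$. One can take $D=O(\log n)$.*

#### An unconditional bound for smooth networks

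A *smooth network* computes with exact real numbers. Its gates are arbitrary affine combinations, products of two values, and univariate functions. Each univariate gate must be real-analytic at every value it receives on the shell. Softmax attention, GELU, stabilized layer normalization, division by nonzero values and roots of positive values are all allowed.

**Theorem 4.** *Fix $0<\epsilon<1/2$. No family of smooth networks of constant depth and polynomial size computes invariant functions with factor $\Gamma n^{-\epsilon}$ on the shell.*

Only the output has to be invariant. The internal gates need not respect any symmetry.

### 3.3 Algorithm and Variance Analysis for Gradients

We now count bit operations. Let $\omega_{\mathbb Z}$ be the infimum of the exponents of randomized algorithms that multiply two $0/1$ matrices exactly over the integers. It is at most the usual exponent $\omega$.

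**Theorem 5.** *Fix a penalty $h\in C^2[0,1]$, normalized by $h'(0)=1$, and constants $\delta>0$ and $\nu\ge0$. Consider $n\times n$ inputs with $O(\log n)$-bit entries and singular values in $[n^{-9},1]$. Suppose an $O(n^\beta)$-time algorithm writes out a matrix $\widehat G$ satisfying, on every such input,*

$$\|\mathbb E\widehat G-\nabla R\|_F\le n^{-\delta}\|\nabla R\|_F,\qquad \mathbb E\|\widehat G-\mathbb E\widehat G\|_F^2\le n^{\nu}\|\nabla R\|_F^2.$$

*Then $\beta+\nu\ge\omega_{\mathbb Z}$.*

The reduction is Algorithm 1. The gradient reveals the matrix sign of the error in a guessed product, so the guess can be refined. The estimator's own error leaves a low-rank remainder, which is removed by randomized range finding [Halko et al., 2011].

**Algorithm 1: Exact $AA^\top$ from approximate gradients**

*Input:* $A\in\{0,1\}^{n\times n}$, with $n$ a power of two.

1. Set $P\gets0$ and $t\gets n^2$.
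2. While $t>n^{-3}$:
   - Add $zI$ to $P$, with $z$ uniform in $\{it/(8n^2):0\le i<n^2\}$.
   - Average $\lceil n^{\nu+2\delta}\log^2n\rceil$ gradient estimates at $n^{-2}\begin{pmatrix}I&A^\top/n\\A/n&P/n^2\end{pmatrix}$.
   - Let $G$ be the symmetric part of the lower right block, rounded to $O(\log n)$ bits.
   - Set $P\gets P-\frac9{16}tG$ and $t\gets\frac34t$.
3. Write $E=P-AA^\top$, without forming it. Draw a random sign matrix $\Omega$ with $\ell=\Theta(n^{1-2\delta}\log n)$ columns, and compute $Y=E\Omega$.
4. Return $P-Y(Y^\top Y+n^{-2}I)^{-1}Y^\top E$, rounded to integers.

**Remarks:** 1) The exponent does not deteriorate as $\delta\to0$. 2) For the nuclear norm, the Newton–Schulz polar iteration attains the bound with $\nu=0$. 3) The theorem does not cover Schatten-$p$ penalties with $p<1$, whose slope at zero is infinite.

## 4 Consequences for Common Regularizers

### 4.1 Thresholds

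The table lists the threshold of Theorem 3, for $n^{-O(1)}\le\gamma\le1$.

| Penalty | $h(\sigma)$ before normalization | Threshold $\Gamma$ |
|---|---|---|
| Nuclear norm | $\sigma$ | $n^{1/2}$ |
| Schatten-$p$, $0<p<1$ | $\sigma^p$ | $n^{1-p/2}$ |
| Laplace | $1-e^{-\sigma/\gamma}$ | $\Theta(\min\{n,\sqrt n/\gamma\})$ |
| $\gamma$-nuclear | $\sigma/(\sigma+\gamma)$ | $\Theta(\min\{n,\sqrt n/\gamma\})$ |

For the nuclear norm, $2m\mathcal E_m$ tends to Bernstein's constant $0.2801\ldots$ [Varga and Carpenter, 1985]. Hence the threshold in Theorem 2 matches the error of the best expansion, including its constant, whenever $dm^4=o(n)$.

### 4.2 Sequential Steps

Iterated multiplication of permutations is complete for logarithmic space $\mathsf L$ under constant-depth reductions [Immerman and Landau, 1995]. Apply Theorem 3(a) with $m=d=\lfloor n^{\epsilon/4}\rfloor$. A constant-depth circuit with factor $\Gamma n^{-\epsilon}$ would then put $\mathsf L$ in nonuniform $\mathsf{TC}^0$.

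Depth $o(\log n)$ would give sublogarithmic threshold depth for undirected connectivity, which lies in $\mathsf L$ [Reingold, 2008]. This would refute the nonuniform form of the one-versus-two-cycles conjecture of massively parallel computation [Nanongkai and Scquizzato, 2022]. Under that conjecture, logarithmic depth cannot be improved for any factor between $2$ and $\Gamma n^{-\epsilon}$.

### 4.3 Approximate Orthogonalization

The matrix $G=S/\|S\|_F$ satisfies $\|G\|\le1$ and $\langle G,S\rangle\ge n^{-1/2}\|S\|_*$. A routine that replaces $n^{-1/2}$ by $n^{-1/2+\epsilon}$ estimates the nuclear norm within $n^{1/2-\epsilon}$. It is therefore subject to Theorem 3 as well.

## 5 Conclusion

Any test that sees beyond $m$ Schatten moments can multiply $m$ matrices. Consequently, even a coarse estimate of a generalized LRR is equivalent to the SVD in parallel depth. For penalties of finite slope, a nearly unbiased gradient with bounded relative variance costs a full matrix multiplication.

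These are asymptotic worst-case statements, and the depth reductions are nonuniform with polynomial overhead. They leave room for constant-factor gains on GPUs and for savings on special spectra. Whether Theorem 5 holds with constant relative bias remains open.

## Appendix

### Proofs for moves and cycles

**Proof of Proposition 1.** Cancel common entries, with multiplicity, and sort what remains. If nothing remains, we are done. Otherwise it suffices to find one move that creates a new common entry, because moves preserve the first $T-1$ power sums by Newton's identities.

Let $I_i$ be the nonempty open interval between $x_i$ and $y_i$, and put $s_i=\operatorname{sign}(y_i-x_i)$. If $i<j$ and $s_i\ne s_j$, then $I_i$ lies to the left of $I_j$. This follows from $y_i\le y_j$ when $s_i=1$, and from $x_i\le x_j$ when $s_i=-1$.

The sequence $(s_i)$ has at least $T-1$ sign changes. Otherwise, place one root between the intervals of each two consecutive runs. This gives a polynomial $q'$ of degree at most $T-2$ with sign $s_i$ on every $I_i$. Its antiderivative satisfies $\sum_i(q(y_i)-q(x_i))>0$, contradicting the equal power sums.

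Choose $T$ indices with alternating signs, relabel them $1,\dots,T$, and let $P(t)=\prod_{i\le T}(t-x_i)$. On $I_i$, the sign of $P$ is $(-1)^{T-i}s_i$, which does not depend on $i$. Each $P(y_i)$ is nonzero and has this sign. Let $c$ be the one of least modulus.

For $0<u<1$, the intermediate value theorem gives a root of $P-uc$ in each of the $T$ disjoint intervals. Letting $u\to1$ shows that all roots of $P-c$ are real and lie in $[-1,1]$. One of them is some $y_i$. ∎

**Proof of Proposition 2.** Write $P_+=P$, $P_-=P-c$ and $q=P'/T$. Away from the roots of $P_\pm$, we have $(P_\pm'/P_\pm)'<0$. Thus at a root $\mu$ of $q$, either $P_\pm(\mu)=0$ or $P_\pm(\mu)q'(\mu)<0$. Since $P_+$ and $P_-$ have no common root, the real roots $\mu_1,\dots,\mu_{T-1}$ of $q$ are distinct.

Partial fractions give, with the same $a$ for both signs,

$$\frac{P_\pm(t)}{q(t)}=t-a-\sum_j\frac{(w^\pm_j)^2}{t-\mu_j},\qquad w_j^\pm=\sqrt{-P_\pm(\mu_j)/q'(\mu_j)}.$$

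Let $\Theta=\operatorname{diag}(\mu_j)$. By the Schur complement formula, $P_\pm$ is the characteristic polynomial of

$$\begin{pmatrix}a&(w^\pm)^\top\\w^\pm&\Theta\end{pmatrix}.$$

Write $w^\pm=u\pm v$. Then $4u_jv_j=-c/q'(\mu_j)\ne0$. Lagrange interpolation gives $\sum_j\mu_j^k/q'(\mu_j)=0$ for $0\le k\le T-3$. Hence $v$ is orthogonal to $u,\Theta u,\dots,\Theta^{T-3}u$.

The vectors $u,\Theta u,\dots,\Theta^{T-2}u$ form a basis, because the $\mu_j$ are distinct and the $u_j$ are nonzero. In the basis obtained from them by Gram–Schmidt, $\Theta$ is tridiagonal, $u$ is a multiple of the first vector, and $v$ is a multiple of the last. The two matrices are now weighted cycles that differ in the sign of one edge. ∎

### Proofs of the product identities

**Proof of Proposition 3.** Put $T=2m+2$. The lists $(\lambda,-\lambda)$ and $(\lambda',-\lambda')$ have equal power sums through degree $T-1$. Proposition 1 joins them by at most $2N$ moves.

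Represent each intermediate list by a diagonal matrix, repeating each entry $2d$ times and padding with zeros. All these matrices lie on the given sphere. Some move changes $\Phi$ by at least $\Delta/(2N)$ in modulus.

Realize this move by Proposition 2, with diagonal entries $a_i$ and weights $b_i$ on the edges $(i,i+1)$, indexed modulo $T$. The eigenvalues lie in $[-1,1]$, so $|b_i|\le1$.

For $2d\times2d$ matrices $W_0,\dots,W_{T-1}$, define a symmetric block matrix $J(W)$. It has diagonal blocks $a_iI$, block $b_iW_i$ in position $(i,i+1)$, and its transpose in position $(i+1,i)$. Append the unchanged eigenvalues as a diagonal block, so that $J(W)$ is $n\times n$. For orthogonal $W_i$, it lies on the sphere.

*Step 1: only the product around the cycle matters.* Conjugation by a block diagonal orthogonal matrix with blocks $G_i$ replaces $W_i$ by $G_iW_iG_{i+1}^\top$. Take $G_0=I$ and $G_i=(W_i\cdots W_{T-1})^\top$ for $1\le i<T$. For orthogonal $W_i$, invariance gives

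$$\Phi(J(W))=\psi(W_0W_1\cdots W_{T-1}),\qquad\text{where }\psi(U)=\Phi(J(U,I,\dots,I)).$$

Taking all $G_i$ equal shows that $\psi$ is invariant too. The values $\psi(I)$ and $\psi(-I)$ are those at the two ends of the chosen move.

*Step 2: a derivative proportional to the trace.* We have $e^{\pi K(I)}=-I$. By the mean value theorem, there is a $\theta$ at which the derivative of $\psi(e^{\theta K(I)})$ has modulus at least $\Delta/(2\pi N)$. Put $U_0=e^{\theta K(I)}$ and define the linear functional

$$\ell(B)=\frac{d}{ds}\Big|_{s=0}\psi\big(U_0e^{sK(B)}\big).$$

For orthogonal $O$, conjugation by $\operatorname{diag}(O,O)$ fixes $U_0$ and sends $K(B)$ to $K(OBO^\top)$. Hence $\ell(OBO^\top)=\ell(B)$.

A matrix commuting with every orthogonal matrix is scalar, so $\ell(B)=c\operatorname{tr}B$. Moreover,

$$|c|=\frac{|\ell(I)|}{d}\ge\frac{\Delta}{2\pi Nd}\ge\frac{2\Delta}{\pi n}.$$

*Step 3: inserting the input.* Let $\widehat V_i=\operatorname{diag}(V_i,I)$ and $V=V_1\cdots V_m$. Label the $T$ edges, in order, by

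$$U_0,\ \widehat V_1,\dots,\widehat V_m,\ e^{sK(B)},\ \widehat V_m^\top,\dots,\widehat V_1^\top.$$

Their product is $U_0e^{sK(VB)}$.

Let $H(V_1,\dots,V_m)$ be $J(W)$ at $s=0$, which is affine in the inputs. Let $\dot H(B)$ be the derivative of $J(W)$ at $s=0$. It consists of the block $b_{m+1}K(B)$ and its transpose. It therefore does not depend on the $V_i$, and its Frobenius norm is at most $2\|B\|_F$.

Differentiating $\Phi(J(W))=\psi(U_0e^{sK(VB)})$ at $s=0$ gives (1). ∎

**Proof of Theorem 1.** Define $\Phi(S)=\mathbb Ef(Q(S+\tau Z)Q^\top)$. This function is invariant and smooth, and $|\Phi(M_\lambda)-\Phi(M_{\lambda'})|=\Delta$. Differentiating the Gaussian density gives

$$\nabla\Phi(S)=\tau^{-1}\mathbb E\big[f(Q(S+\tau Z)Q^\top)Z\big].$$

Apply Proposition 3 and set

$$\mathcal A(V_1,\dots,V_m)=Q\big(H(V_1,\dots,V_m)+\tau Z\big)Q^\top,\qquad Y_{ij}=\frac{\langle Z,\dot H(e_je_i^\top)\rangle}{c\tau}.$$

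Then (1) becomes (2). Each $Y_{ij}$ is a centered Gaussian with standard deviation at most $2/(|c|\tau)\le\pi n/(\tau\Delta)$.

For the circuit statement, replace $f$ in (2) by the circuit's output bit. By Chebyshev's inequality, the mean of $n^{O(1)}$ independent samples has entrywise error at most $n^{-C}/4$ with probability $0.99$.

Given $Q$, each entry of a query is Gaussian with standard deviation $\tau$. There are polynomially many entries and rounding boundaries. So for a sufficiently small inverse polynomial $\zeta$, with probability $0.99$ no entry is within $\zeta$ of a boundary. With probability $0.99$, all sampled coefficients are also polynomially bounded.

On these events, $O(\log n)$-bit approximations of the inputs and coefficients produce exactly the ideal rounded queries, and change the mean by at most $n^{-C}/4$. Forming the queries and the mean takes constant depth.

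For each valid input string, fix an orthogonal tuple that it represents. With enough input bits, every other such tuple has the same product to within $n^{-C}/2$. Take entrywise medians over polynomially many repetitions, so that the failure probability is below the reciprocal of the number of input strings. Some fixed choice of all random quantities then succeeds on every input. Hard-wire that choice. ∎

### Proofs of the depth bounds

**Auxiliary lemmas**

**Lemma 1.** *Let $\lambda,\lambda'$ be $m$-matched. Suppose a depth-$D$ circuit distinguishes grid matrices within Frobenius distance $\xi$ of an orthogonal conjugate of $M_\lambda$ from those within that distance of a conjugate of $M_{\lambda'}$. Then PROD$(m,d)$ has depth $D+O(1)$.*

*Proof.* Take $\tau=\xi/(8n)$. Markov's inequality gives $\Pr(\|\tau Z\|_F>\xi/2)\le1/16$. Rounding adds at most $\xi/2$ in Frobenius norm. Thus Theorem 1 applies with

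$$\Delta\ge\tfrac{15}{16}\big(\tfrac23-\tfrac13\big)-\tfrac1{16}=\tfrac14.\qquad∎$$

**Lemma 2 (Moment correction).** *Let $j\in L^1[0,1]$, and let $\kappa\ge4m^2\|j\|_1$ be a positive integer. Let $u_1,\dots,u_m$ be the roots of the shifted Chebyshev polynomial $p(y)=T_m(2y-1)$. There are $u_1',\dots,u_m'$ such that*

$$\kappa\sum_i\big(q(u_i')-q(u_i)\big)=\int_0^1q'(x)j(x)\,dx\qquad\text{whenever }\deg q\le m.$$

*Each $u_i'$ lies between the same two consecutive extrema of $p$ on $[0,1]$ as $u_i$.*

*Proof.* On polynomials of degree at most $m$, define

$$(\mathcal Lr)(y)=-\frac1\kappa\int_0^1j(x)\,\frac{r(y)-r(x)}{y-x}\,dx.$$

Markov's polynomial inequality on $[0,1]$ says $\|r'\|_\infty\le2m^2\|r\|_\infty$. Hence $\|\mathcal L\|\le1/2$.

The polynomial $\tilde p=e^{\mathcal L}p$ has the same leading coefficient as $p$, and $\|\tilde p-p\|_\infty\le e^{1/2}-1<1$. Since $p$ alternates between $\pm1$ at its $m+1$ extrema, $\tilde p$ has one root $u_i'$ in each gap.

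Put $g(y)=-\kappa^{-1}\int j(x)/(y-x)\,dx$, expanded at infinity. Then $\mathcal Lr$ is the polynomial part of $gr$. Because $g=O(1/y)$, iteration shows that $\tilde p$ is the polynomial part of $e^gp$. Therefore

$$\log(\tilde p/p)=g+O(y^{-m-1}).$$

Comparing coefficients of $y^{-k}$ for $1\le k\le m$ gives $\kappa\sum_i(u_i'^k-u_i^k)=\int kx^{k-1}j(x)\,dx$. ∎

**Main depth results**

**Proof of Theorem 2.** The stated error must be nonnegative, and $\mathcal E_m\le1/2$. Hence $n\ge44dm^3$. Put $N=\lfloor n/(4d)\rfloor$, $L=N-4m^3\ge1$ and $\phi(y)=h(\sqrt y)$.

By Hahn–Banach, some signed measure of total variation one annihilates all polynomials of degree at most $m$ and integrates $\phi$ to $\mathcal E_m$. Doubling its positive and negative parts gives probability measures $\mu',\mu$ on $[0,1]$. They have equal first $m$ moments, and $\int\phi\,d(\mu'-\mu)=2\mathcal E_m$.

Let $a_i$ and $a_i'$ be the $(i-\frac12)/L$ quantiles of $\mu$ and $\mu'$. Each counting function differs from $L$ times the corresponding distribution function by at most $1/2$. Integration by parts gives a function $j$ with $|j|\le1$ such that, for every continuous $q$ of bounded variation,

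$$\sum_i\big(q(a_i')-q(a_i)\big)=L\int q\,d(\mu'-\mu)+\int j\,dq.\tag{3}$$

Apply Lemma 2 with $\kappa=4m^2$. Append $\kappa$ copies of $u'$ to $a$, and $\kappa$ copies of $u$ to $a'$. By (3), the square roots of the resulting lists are $m$-matched lists $\lambda,\lambda'$ of length $N$.

The function $\phi$ is monotone with total variation one. So $|\int j\,d\phi|\le1$. Also $\sum_i|\phi(u_i')-\phi(u_i)|\le1$, because the pairs lie in disjoint intervals. Using $4dL\ge n-20dm^3$, we obtain

$$R(M_{\lambda'})-R(M_\lambda)\ge4d\,(2L\mathcal E_m-1-4m^2)\ge2n\mathcal E_m-40dm^3.$$

Scale both lists by $1-\xi$, so that the neighborhoods in Lemma 1 lie in the unit spectral ball. Scaling and perturbing move each singular value by at most $2\xi$. By subadditivity, they move $R$ by at most $2nh(\xi)\le1$.

The remaining gap is at least $2n\mathcal E_m-42dm^3$, which exceeds twice the estimator's error. Threshold the estimate and apply Lemma 1. ∎

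**Proof of Theorem 3.** *(a)* Put $L=\lfloor n/(4d)\rfloor-m$, so that $n/2\le4dL\le n$. Put $\eta=1/(4m^2L)$.

Apply Lemma 2 with $\kappa=1$ and $j=L\mathbf 1_{[0,\eta]}$. The lists

$$(u_1',\dots,u_m',0,\dots,0)\qquad\text{and}\qquad(u_1,\dots,u_m,\eta,\dots,\eta),$$

each of length $m+L$, have equal first $m$ power sums. Their common sum is $m/2+1/(4m^2)\in[m/2,m]$.

Take square roots and rescale to obtain $m$-matched lists $\lambda,\lambda'$ with $\|M_\lambda\|_F=\|M_{\lambda'}\|_F=3/4$. The scale factor lies between $3/(8\sqrt{dm})$ and $1$. Thus:

- $M_\lambda$ has rank at most $4dm$;
- $M_{\lambda'}$ has at least $n/2$ singular values of size at least $3/(8m^{3/2}\sqrt n)$.

The neighborhoods in Lemma 1 lie in the shell, and $\xi\le n^{-2}\le1/(8m^{3/2}\sqrt n)$. On the two neighborhoods, respectively,

$$R\le4dm+nh(\xi)\le5dm,\qquad R\ge\frac n2\,h\!\left(\frac1{4m^{3/2}\sqrt n}\right)\ge\frac{\Gamma}{8m^{3/2}}.\tag{4}$$

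The last inequality uses concavity. Factor $\alpha<\Gamma/(40dm^{5/2})$ separates these cases, so Lemma 1 applies.

*(b)* Take $m=d=\lfloor n^{\epsilon/4}\rfloor$. Part (a) applies for large $n$.

If $S=U\Sigma V^\top$, then the upper right block of $e^{tK(S)}$ is $U\sin(t\Sigma)V^\top$. The trace of $e^{tK(S)}$ is $2\sum_i\cos(t\sigma_i)$.

A function $g$ on $[0,1]$ with $g(0)=0$ and Lipschitz constant $s^{O(1)}$ has both odd and even $2\pi$-periodic extensions with comparable Lipschitz constant. Jackson's theorem approximates them by sine and cosine polynomials, respectively, with error $O(\operatorname{Lip}(g)/k)$ at degree $k$. Choose $k=s^{O(1)}$ for the required accuracy. The coefficients are polynomially bounded.

It therefore suffices to compute $e^{tK(S)}$ for $t=0,\dots,k$ in parallel. This yields both $Ug(\Sigma)V^\top$ and $\sum_ig(\sigma_i)$.

Choose $n=s^{O(1)}$ so that $m\ge\max\{2s,k^2\}$. Each $e^{tK(S)}$ is the product of $m$ copies of the orthogonal matrix $e^{tK(S)/m}$, which we pad with an identity block. Since $\|tK(S)/m\|\le m^{-1/2}$, a constant number of Taylor terms gives this factor to any prescribed inverse-polynomial accuracy in $n$. Thus one parallel layer of PROD circuits suffices.

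To recover the singular values within $\rho=s^{-C}$, let $g_j$ be the ramp rising from $0$ at $j\rho$ to $1$ at $(j+1)\rho$, for $0\le j\le1/\rho$. Compute each $c_j=\sum_ig_j(\sigma_i)$ within $1/4$.

If $\sigma_i\ge(j+1)\rho$, then $c_j\ge i$. If $\sigma_i\le j\rho$, then $c_j\le i-1$. Hence $\rho$ times the number of computed values exceeding $i-\frac12$ is within $\rho$ of $\sigma_i$.

*(c)* Singular values accurate to $\xi$ determine $R$ within $nh(\xi)\le1/n$, using a lookup table for $h$. On the shell $R\ge1/2$, which gives the stated factor. Replacing PROD by repeated squaring in (b) gives depth $O(\log n)$. ∎

**Proof of Theorem 4.** We use the following result of Limaye et al. [2021]. If $m\to\infty$ and $m\le(\log k)/100$, then the $(1,1)$ entry of a product of $m$ generic $k\times k$ matrices has no real arithmetic circuit of constant depth and size $k^{O(1)}$.

Suppose a network $F$ of constant depth $D$ contradicts the theorem. Set

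$$m=\lceil\log\log n\rceil,\qquad k=\lfloor n^{\epsilon/2}\rfloor,\qquad d=(m+1)k.$$

For large $n$, the lists constructed for (4) satisfy $F(M_\lambda)\ne F(M_{\lambda'})$. Apply Proposition 3 directly to $\Phi=F$.

Given $k\times k$ matrices $X_1,\dots,X_m$, define skew-symmetric $d\times d$ matrices $A_i$, with blocks indexed $0,\dots,m$. Put $X_i$ in block $(i-1,i)$, put $-X_i^\top$ in block $(i,i-1)$, and set the other blocks to zero. The $(0,m)$ block of $A_1\cdots A_m$ is $X_1\cdots X_m$. Choose $B$ to select its $(1,1)$ entry.

By (1), the Taylor coefficient of $st_1\cdots t_m$ in

$$F\big(H(e^{t_1A_1},\dots,e^{t_mA_m})+s\dot H(B)\big)$$

is $c\,(X_1\cdots X_m)_{11}$, with $c\ne0$. This coefficient is unchanged when each $e^{t_iA_i}$ is replaced by $I+t_iA_i$.

It is also unchanged when each univariate gate is replaced by its Taylor polynomial of degree $m+1$, centered at the value it receives on $H(I,\dots,I)$. These centers do not depend on the $X_i$.

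The result is an arithmetic circuit of constant depth, polynomial size, and degree at most $(m+1)^D$ in $s,t_1,\dots,t_m$. Interpolation expresses the desired coefficient as a fixed linear combination of

$$\big((m+1)^D+1\big)^{m+1}=n^{o(1)}$$

evaluations. Since $n=k^{O(1)}$, this contradicts the cited result. ∎

### Proof of the gradient bound

**Lemma 3.** *Let $A\in\{0,1\}^{n\times n}$, let $P$ be symmetric, and suppose $E=P-AA^\top$ is nonsingular. Then*

$$S=\begin{pmatrix}I&A^\top/n\\A/n&P/n^2\end{pmatrix}$$

*satisfies $\sigma_{\min}(S)\ge\frac14\min\{1,\sigma_{\min}(E)/n^2\}$ and $\|\operatorname{sign}S-\operatorname{diag}(I,\operatorname{sign}E)\|_F\le3$.*

*Proof.* Let $X$ have lower left block $A/n$ and zeros elsewhere. Then $X^2=0$ and $\|X\|_F\le1$. Define the nonsingular matrices

$$S_u=(I+uX)\operatorname{diag}(I,E/n^2)(I+uX)^\top,\qquad0\le u\le1.$$

We have $S_1=S$ and $\|(I+X)^{-1}\|\le2$, which proves the first claim.

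Also $\dot S_u=XS_u+S_uX^\top$. Work in an orthonormal eigenbasis of $S_u$, with eigenvalues $\mu_i$. The derivative of $\operatorname{sign}S_u$ has zero $(i,j)$ entry when $\mu_i\mu_j>0$. Otherwise that entry has modulus

$$\frac{2|X_{ij}\mu_j+\mu_iX_{ji}|}{|\mu_i|+|\mu_j|}\le2\max\{|X_{ij}|,|X_{ji}|\}.$$

Its Frobenius norm is therefore at most $2\sqrt2$. Integrate over $u$. ∎

**Proof of Theorem 5.** Suppose $\beta+\nu<\omega_{\mathbb Z}$. Writing the output forces $\beta\ge2$, so $\omega_{\mathbb Z}>2$. Decrease $\delta$ so that $\delta<1/2$ and $\beta+\nu+2\delta<\omega_{\mathbb Z}$.

Any product $A_1A_2$ is a block of $AA^\top$, where $A$ stacks $A_1$ above $A_2^\top$ and is padded with zeros. It thus suffices to show that Algorithm 1 is correct and has exponent below $\omega_{\mathbb Z}$.

*Step 1: each round estimates a matrix sign.* Write $E=P-AA^\top$. When $zI$ is added, each eigenvalue comes within distance less than $t/(16n^2)$ of zero for at most one choice of $z$. Hence $\sigma_{\min}(E)\ge n^{-5}/16$ except with probability $1/n$.

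As long as earlier rounds satisfy (5) below, each has $\|G\|=O(\sqrt n)$. Summing the geometric step sizes gives $\|P\|=O(n^{5/2})$. The $2n\times2n$ query then has norm $O(n^{-3/2})$ and $O(\log n)$-bit entries. By Lemma 3, its least singular value is at least $n^{-9}/64\ge(2n)^{-9}$. It is therefore a legal input.

Since $h'(\sigma)=1+O(\sigma)$, the gradient at the query differs from its matrix sign by $O(1/n)$ in Frobenius norm. The bias bound, Chebyshev's inequality and Lemma 3 give, for a constant $c_0$,

$$\|G-\operatorname{sign}E\|_F\le c_0n^{1/2-\delta},\tag{5}$$

except with probability $O(\log^{-2}n)$. There are $O(\log n)$ rounds, so all succeed with probability $1-o(1)$.

*Step 2: the error contracts outside a small subspace.* Put $r=\lceil16c_0^2n^{1-2\delta}\rceil$. By (5), $\sigma_{r+1}(G-\operatorname{sign}E)\le1/4$.

We claim that after $k$ rounds, $\sigma_{kr+1}(E)\le t$. This holds initially because $\|AA^\top\|\le n^2$.

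Adding $zI$ raises the bound to $\frac98t$. Subtracting $\frac9{16}t\operatorname{sign}E$ replaces each singular value $\sigma$ by $|\sigma-\frac9{16}t|$. After this subtraction, at most $kr$ singular values exceed $\frac9{16}t$. Weyl's inequality now gives

$$\sigma_{(k+1)r+1}\big(E-\tfrac9{16}tG\big)\le\big(\tfrac9{16}+\tfrac9{64}\big)t\le\tfrac34t,$$

which proves the claim. At termination, $E=E_0+E_1$, where $\operatorname{rank}E_0=O(r\log n)$ and $\|E_1\|\le n^{-3}$.

*Step 3: removing the low-rank error.* Let the columns of $W$ be an orthonormal basis of the row space of $E_0$. The rows of $\Omega^\top W$ are independent, centered, isotropic and subgaussian with an absolute constant. Thus [Vershynin, 2018, Theorem 4.6.1]

$$\sigma_{\min}(\Omega^\top W)\ge\sqrt\ell-O\big(\sqrt{\operatorname{rank}E_0}+u\big)$$

with probability at least $1-2e^{-u^2}$. For a sufficiently large constant in $\ell$, this is at least $1$ with probability $1-o(1)$.

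Then $X=(W^\top\Omega)^\dagger W^\top$ satisfies $\|X\|\le1$ and $E_0\Omega X=E_0$. If $E_0=0$, take $X=0$. Since $\|\Omega\|\le n$, we have $\|E-YX\|\le(n+1)n^{-3}$.

Let $\Pi=Y(Y^\top Y+n^{-2}I)^{-1}Y^\top$. The SVD of $Y$ shows that $\|I-\Pi\|\le1$ and $\|(I-\Pi)Y\|\le1/(2n)$. Therefore

$$\|(P-\Pi E)-AA^\top\|=\|(I-\Pi)E\|=O(1/n).$$

Rounding returns $AA^\top$ exactly.

*Step 4: running time.* The loop costs $n^{\beta+\nu+2\delta+o(1)}$.

The rest uses a constant number of products with one dimension at most $\ell$ and the others at most $n$. It also inverts one polynomially conditioned positive definite $\ell\times\ell$ matrix to inverse-polynomial accuracy. Summing its scaled Neumann series by repeated squaring takes $O(\log n)$ products on $O(\log n)$-bit numbers.

Each such product splits into $O(\log^2n)$ products of $0/1$ matrices, whose failure probability can be made negligible by repetition. Cutting the matrices into $\ell\times\ell$ blocks gives total cost

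$$(n/\ell)^2\,\ell^{\omega_{\mathbb Z}+o(1)}=n^{\omega_{\mathbb Z}-2\delta(\omega_{\mathbb Z}-2)+o(1)}.$$

Both exponents are strictly below $\omega_{\mathbb Z}$, contradicting its definition. ∎
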